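\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{property}{Property}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand\E{\mathbb{E}}
\renewcommand\P{\mathbb{P}}

\begin{document}

\title{On Shuffled Posteriors and a Short Proof of the\\ $\alpha$-Information Bound in Side-Channel Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu, Cheng, Guilley and Rioul bounded the success probability of a side-channel attack in terms of conditional $\alpha$-information, assuming that the key is uniform and independent of the known text, and that the leaking variable is a function of the two. A short proof of their bound is given under the same assumptions, for every order $\alpha$ and every attack. The posterior probabilities of the keys are listed with the attacker's guess first and the other keys in random order. The bound is then Minkowski's inequality for this random vector, which compares the norm of its mean with the mean of its norm. No data processing inequality, Sibson identity or Fano inequality is invoked.
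\end{abstract}

\section{Introduction}

Information measures are a standard way to assess what a side channel reveals about a secret key~\cite{SMY09}. De Ch\'erisey et al.~\cite{CGRP19} used mutual information to bound the success probability $\P_s$ of all attacks at once. Liu, Cheng, Guilley and Rioul~\cite[Thm.~1]{LCGR21} then introduced a conditional form of Sibson's $\alpha$-information~\cite{Sibson69} and proved that
\begin{equation}\label{eq-intro}
I_\alpha(X;Y|T)\ge d_\alpha\bigl(\P_s\,\|\,\tfrac1M\bigr).
\end{equation}
Here the key $K$ is uniform over $M$ values and independent of the known text $T$, the trace $Y$ is a noisy measurement of $X=f(K,T)$, and $d_\alpha$ is the binary $\alpha$-divergence. B\'eguinot et al.~\cite{BLRCG23} later showed that the optimal attack meets the bound at $\alpha=\infty$.

The proof in~\cite{LCGR21} passes through a series of properties of $\alpha$-information and ends with a generalized Fano inequality imported from~\cite{Rioul21}. The purpose of this paper is to derive~\eqref{eq-intro} directly from the definitions. Let $V$ list the posterior probabilities of the keys, with the guessed key first and the others shuffled. Three facts suffice:
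\begin{itemize}
\item the left side of~\eqref{eq-intro} is a monotone function of the \emph{mean norm} $\E\|V\|_\alpha$;
\item the right side is the same function of the \emph{norm of the mean} $\|\E V\|_\alpha$;
\item \emph{Minkowski's inequality} compares these two numbers.
\end{itemize}
The first two facts are identities, so the proof contains a single inequality. At $\alpha=2$, the order emphasized in~\cite{LCGR21}, it is the Euclidean triangle inequality.

The closest earlier arguments are those of Polyanskiy and Verd\'u~\cite{PV10} and of Sason and Verd\'u~\cite{SV18}. Averaging over permutations is a classical device of majorization theory~\cite{MOA11}, and Sakai~\cite{Sakai} and Rioul~\cite{Rioul23} have applied that theory to Fano inequalities. Our contribution is the shorter derivation only.

Section~\ref{sec-back} fixes the notation, and Section~\ref{sec-shuffle} defines $V$ and computes its mean. Section~\ref{sec-comp} compares the approach with earlier ones. Section~\ref{sec-sca} states the model, proves the bound and identifies the case of equality.

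\section{Background and Notation}\label{sec-back}

Throughout, $M\ge2$ is an integer and $\alpha\in(0,1)\cup(1,\infty)$. As in~\cite{LCGR21}, the quantities of order $0$, $1$ and $\infty$ are defined as limits.

\subsection{$\alpha$-Norm}

For $u\in[0,\infty)^M$ we write $\|u\|_\alpha=(\sum_i u_i^\alpha)^{1/\alpha}$ and call it the $\alpha$-norm, even when $\alpha<1$. We need only the following textbook fact.

\begin{property}[Minkowski's Inequality~\cite{HLP52}]\label{prop-mink}
Let $V$ be a random probability vector of length $M$. Then $\|\E V\|_\alpha\le\E\|V\|_\alpha$ if $\alpha>1$, and the reverse holds if $\alpha<1$. Equality holds if and only if $V$ is almost surely constant.
\end{property}

\begin{proof}[Proof (standard)]
Put $N=\|V\|_\alpha>0$ and $c=\E N$. For $\alpha>1$, convexity of $s\mapsto s^\alpha$ with weights $N/c$ gives
\[
\Bigl(\frac{\E V_i}{c}\Bigr)^{\alpha}
=\Bigl(\E\Bigl[\frac Nc\,\frac{V_i}{N}\Bigr]\Bigr)^{\alpha}
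\le\E\Bigl[\frac Nc\,\frac{V_i^\alpha}{N^\alpha}\Bigr],
\]
and the right sides sum to $1$ over $i$. For $\alpha<1$, concavity reverses the inequality. Equality requires $V/N$ to be constant, and then so is $V$, because its entries sum to $1$. The converse is immediate.
\end{proof}

\subsection{Conditional $\alpha$-Information and Binary $\alpha$-Divergence}

In the side-channel model, $X$ takes at most $M$ values once $T$ is given, so finite sums are enough. The variables $Y$ and $T$ may be discrete or continuous, and of any dimension.

\begin{definition}[Liu et al.~\cite{LCGR21}]
The conditional $\alpha$-information is
\begin{equation}\label{eq-def}
I_\alpha(X;Y|T)=\tfrac{\alpha}{\alpha-1}\log\E\,\langle p_{X|YT}\|p_{X|T}\rangle_\alpha,
\end{equation}
where the expectation is over $(Y,T)$ and, at $(y,t)$,
\[
\langle p_{X|YT}\|p_{X|T}\rangle_\alpha^\alpha
=\sum_{x:\,p(x|t)>0}p(x|y,t)^\alpha\,p(x|t)^{1-\alpha}.
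\]
\end{definition}

\begin{definition}
For $p\in[0,1]$ and $q\in(0,1)$, the binary $\alpha$-divergence is
\[
d_\alpha(p\|q)=\tfrac1{\alpha-1}\log\bigl(p^\alpha q^{1-\alpha}+(1-p)^\alpha(1-q)^{1-\alpha}\bigr).
\]
\end{definition}

The probability vector $v_p=\bigl(p,\frac{1-p}{M-1},\dots,\frac{1-p}{M-1}\bigr)$ satisfies $\|v_p\|_\alpha^\alpha=p^\alpha+(1-p)^\alpha(M-1)^{1-\alpha}$, so that
\begin{equation}\label{eq-right}
d_\alpha\bigl(p\,\|\,\tfrac1M\bigr)=\log M+\tfrac{\alpha}{\alpha-1}\log\|v_p\|_\alpha.
\end{equation}

\section{The Shuffled Posterior}\label{sec-shuffle}

\subsection{Definition as a Random List}

Let $K$ take values in a set of $M$ keys, and let $\pi(k)=\P(K=k|Y,T)$ be its posterior. An \emph{attack} is a random key $\hat K$ that is conditionally independent of $K$ given $(Y,T)$. This covers every deterministic or randomized rule applied to $(Y,T)$. Its success probability is $\P_s=\P(\hat K=K)$.

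\begin{definition}[Shuffled Posterior]
Set $K_1=\hat K$. Given $(Y,T,\hat K)$, let $K_2,\dots,K_M$ be the remaining keys in uniformly random order. The \emph{shuffled posterior} is
\[
V=\bigl(\pi(K_1),\dots,\pi(K_M)\bigr).
\]
\end{definition}

\subsection{Norm and Mean}

\begin{property}[Norm and Mean of $V$]\label{prop-shuffle}
For every attack, $\|V\|_\alpha=\|\pi\|_\alpha$ and $\E V=v_{\P_s}$.
\end{property}

\begin{proof}
Reordering the entries does not change the norm. By conditional independence, $V_1=\pi(\hat K)=\P(K=\hat K|Y,T,\hat K)$, hence $\E V_1=\P_s$. The other $M-1$ entries are identically distributed and sum to $1-V_1$, so each has mean $\frac{1-\P_s}{M-1}$.
\end{proof}

\section{Comparison to Previous Proofs}\label{sec-comp}

Every route to~\eqref{eq-intro} has to pass from $X$ to $K$, which we do in Section~\ref{sec-sca} by counting keys. The routes differ mainly in how they then reach $\P_s$. Nothing in this section is used in our proof.

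\subsection{Data Processing}

Liu et al.~\cite{LCGR21} apply a conditional data processing inequality (DPI) three times and a uniform expansion identity twice. They also use the fact that conditioning reduces $\alpha$-entropy, and conclude with the Fano inequality of~\cite{Rioul21}, itself derived from DPIs.

The shortest earlier route we know adapts the method of Polyanskiy and Verd\'u~\cite{PV10}. By the conditional Sibson identity~\cite[Prop.~2]{LCGR21}, $I_\alpha(X;Y|T)$ is the R\'enyi divergence of $P_{XYT}$ from $P_{X|T}Q^*_{YT}$, for a suitably tilted law $Q^*_{YT}$. One extends both laws to $(K,\hat K)$, checks that the attack succeeds with probability $1/M$ under the second, and applies the DPI for R\'enyi divergence to the success event. Recent Fano-type bounds also rely on data processing~\cite{BOS26,Esposito26}.

That argument is related to ours: the weight $N/c$ in the standard proof of Property~\ref{prop-mink} is the density of $Q^*_{YT}$ with respect to $P_{YT}$. The shuffle shows that, in this application, Sibson's identity and the DPI together amount to Minkowski's inequality. No second model of the attack has to be built, and no property of R\'enyi divergence is needed.

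\subsection{Pointwise Bounds and Majorization}

Sason and Verd\'u~\cite[Thm.~3]{SV18} prove Fano's inequality for Arimoto's conditional entropy and the maximum a posteriori (MAP) rule. They first bound the entropy of each posterior in terms of its conditional error probability. They then average this bound by Jensen's inequality, after establishing the required convexity or concavity from a second derivative. A proof by majorization, in the manner of~\cite{Sakai,Rioul23}, likewise has two stages: a comparison with the extremal vector $v_p$ by Schur concavity, and an average over the observation.

Both stages are averages, one over the keys that were not guessed and one over the observation. The expectation $\E V$ performs them together, so no intermediate bound has to be stated or analyzed. Table~\ref{tab} lists the tools used by each route.

\begin{table}[h]
\caption{Tools used to reach the success probability.\label{tab}}
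\centering
\begin{tabular}{lp{0.56\columnwidth}}
Route & Tools\\\hline\hline
Original~\cite{LCGR21} & conditional DPI, uniform expansion, conditioning, generalized Fano inequality\\\hline
Change of measure~\cite{PV10} & Sibson's identity, auxiliary model, DPI for R\'enyi divergence\\\hline
Pointwise~\cite{SV18} & unconditional Fano inequality, convexity lemma, Jensen's inequality\\\hline
Majorization~\cite{Sakai,Rioul23} & extremal vector, Schur concavity, Jensen's inequality\\\hline
Shuffling (this paper) & mean of $V$, Minkowski's inequality\\\hline
\end{tabular}
\end{table}

\section{Application to Side-Channel Attacks}\label{sec-sca}

\subsection{Derivation of the Bound}

The model is that of~\cite{LCGR21}. The key $K$ is uniform over $M$ values and independent of the text $T$. The device leaks $X=f(K,T)$, where $f$ is deterministic and need not be injective in $K$. The trace $Y$ is conditionally independent of $K$ given $(X,T)$. For several queries, $T$, $X$ and $Y$ denote the whole sequences.

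\begin{theorem}[{Liu et al.~\cite[Thm.~1]{LCGR21}}]\label{thm-main}
In this model, for every attack and every $\alpha\in[0,\infty]$,
\begin{equation}\label{eq-main}
I_\alpha(X;Y|T)\ge d_\alpha\bigl(\P_s\,\|\,\tfrac1M\bigr).
\end{equation}
\end{theorem}

\begin{proof}
Let $\alpha\notin\{0,1,\infty\}$. Fix $(y,t)$, and let $n_x$ be the number of keys with $f(k,t)=x$, so that $p(x|t)=n_x/M$. These keys have the same prior and the same likelihood, hence the same posterior $p(x|y,t)/n_x$. Summing over the $x$ with $n_x>0$,
\begin{align*}
\langle p_{X|YT}\|p_{X|T}\rangle_\alpha^\alpha
&=M^{\alpha-1}\sum_x n_x\Bigl(\frac{p(x|y,t)}{n_x}\Bigr)^{\alpha}\\
&=M^{\alpha-1}\|\pi\|_\alpha^\alpha.
\end{align*}
Since $\|\pi\|_\alpha=\|V\|_\alpha$ and $v_{\P_s}=\E V$ by Property~\ref{prop-shuffle}, equations~\eqref{eq-def} and~\eqref{eq-right} become
\begin{align}
I_\alpha(X;Y|T)&=\log M+\tfrac{\alpha}{\alpha-1}\log\E\|V\|_\alpha,\label{eq-A}\\
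d_\alpha\bigl(\P_s\,\|\,\tfrac1M\bigr)&=\log M+\tfrac{\alpha}{\alpha-1}\log\|\E V\|_\alpha.\label{eq-B}
\end{align}
For $\alpha>1$, Minkowski's inequality gives~\eqref{eq-main}. For $\alpha<1$, that inequality is reversed and $\frac{\alpha}{\alpha-1}$ is negative, which again gives~\eqref{eq-main}. The orders $0$, $1$ and $\infty$ follow by passing to the limit.
\end{proof}

\begin{remark}
The proof assumes neither the MAP rule nor $\P_s\ge1/M$, and the values $\P_s\in\{0,1\}$ need no separate treatment. For $\alpha>0$, the function $p\mapsto d_\alpha(p\|\frac1M)$ increases on $[\frac1M,1]$, so~\eqref{eq-main} bounds $\P_s$ from above.
\end{remark}

\subsection{Case of Equality}

Let $\alpha\in(0,1)\cup(1,\infty)$. By~\eqref{eq-A}, \eqref{eq-B} and Property~\ref{prop-mink}, equality holds in~\eqref{eq-main} exactly when $V=v_{\P_s}$ almost surely. In other words, almost every posterior must give mass $\P_s$ to the guessed key and spread the rest evenly. For the MAP rule, this is the condition found by Sason and Verd\'u~\cite[Thm.~3]{SV18}.

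For example, take $T$ constant and $X=K$. Let $Y$ equal $K$ with probability $p$ and be uniform over the other keys otherwise. The attack $\hat K=Y$ has $\P_s=p$ and $V=v_p$. Thus the bound is attained for every $p\in[0,1]$, at all orders simultaneously.

\end{document}
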